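\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ud}{\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}

\title{A Reflection Proof of Myopic Optimality\\ in Feldman's Two-armed Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Lin and Zhang characterized the distributions and utility functions for which the myopic strategy is optimal in Feldman's two-armed bandit problem. We give a short proof of their theorem. Any strategy and its mirror image trace two lattice paths, and the upper and lower envelopes of these paths are again strategies. The envelope that starts with the myopic choice is at least as good as the original strategy. No value function or recurrence for the difference between the arms is needed. Feldman's theorem and the two-armed case of Nouiehed and Ross's conjecture follow.
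\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a bandit problem, an agent chooses repeatedly among several arms whose payoff distributions are not fully known. Each choice brings both a payoff and some information, and the two must be weighed against each other. The subject began with Thompson's study \cite{Thompson1933} of the allocation of medical treatments.

We are concerned with the model of Feldman \cite{Feldman1962}. Two distributions $F_1$ and $F_2$ are known, but the agent does not know which belongs to the $X$-arm and which to the $Y$-arm:
\begin{equation}\label{bandit}
\begin{array}{cccc}
\text{hypothesis}&\text{prior probability}&X\text{-arm}&Y\text{-arm}\\
H_1&\xi_0&F_1&F_2\\
H_2&1-\xi_0&F_2&F_1
\end{array}
\end{equation}
Think of $F_1$ as the better distribution. The \emph{myopic strategy} $\mathsf M^n$ for $n$ trials plays the $X$-arm whenever the current posterior probability of $H_1$ is at least $\frac12$, and the $Y$-arm otherwise.

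Bradt, Johnson and Karlin \cite{Bradt1956} proved in special Bernoulli cases that $\mathsf M^n$ maximizes the expected total payoff, and Feldman \cite{Feldman1962} proved this whenever $F_1$ has the larger mean. Kelley \cite{Kelley1974} studied other two-point priors, and Rodman \cite{Rodman1978} treated many arms; see also \cite{Berry1985}. For Bernoulli arms, Nouiehed and Ross \cite{Nouiehed2018} conjectured that the myopic strategy even maximizes the number of wins stochastically.

Chen, Lin and Zhang \cite{Chen2022} settled the two-armed conjecture by a more general theorem. For a utility function $\varphi$ of the final fund, they showed that $\mathsf M^n$ is optimal for all horizons, priors and initial funds exactly when
\begin{equation}\label{eq:intro}
\int_{\mathbb R}\varphi(u+z)\,\ud F_1(z)\ge\int_{\mathbb R}\varphi(u+z)\,\ud F_2(z)\quad\text{for all }u\in\mathbb R.
\end{equation}
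Their proof, the only earlier one we know, follows the plan of Feldman and Rodman. It establishes a dynamic programming equation and the existence of measurable optimal strategies. It then studies the advantage $\Delta_n$ of starting with $X$ rather than $Y$. Interchanging the first two trials gives an integral recurrence for $\Delta_n$, and an induction on a homogeneous extension of $\Delta_n$ shows that it increases with the prior.

In this paper we prove the same theorem, for arbitrary $F_1$ and $F_2$, without any of those steps. We improve a given strategy directly. Run it and its mirror image on the same two sequences of payoffs, and at each time follow whichever has played $X$ more often. The result is a legitimate strategy that starts with $X$, and its gain over the original is $2\xi_0-1$ times a nonnegative number. Thus the first move can always be made myopic, and the theorem follows by repeating the argument. The improvement uses no densities or posterior probabilities, and its construction does not depend on $F_1$, $F_2$ or $\varphi$.

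The ingredients have familiar sources. The symmetry between the arms is already used in \cite{Feldman1962,Chen2022}. The view of strategies as paths adapted to a two-parameter filtration is that of Mandelbaum \cite{Mandelbaum1986}, building on Walsh's optional increasing paths \cite{Walsh1981}, and Lemma \ref{lem:envelope} is an elementary fact about such paths. Replacing two objects by their maximum and minimum is the basic device of Topkis \cite{Topkis1978} and, when one is the reflection of the other, of two-point rearrangement. Lemma \ref{lem:monotone} replaces one summand at a time, as in Lindeberg's method. What we believe to be new is the improvement of a bandit strategy by taking its envelope with its own mirror image.

Section \ref{sec:preliminaries} sets up the model. Section \ref{sec:main} states the theorem, proves it by means of two lemmas, and deduces Feldman's theorem and the two-armed conjecture.

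\section{Preliminaries}
\label{sec:preliminaries}

Let $F_1$ and $F_2$ be any probability distributions on $\mathbb R$, and let $f_1$ and $f_2$ be their densities with respect to $\mu=F_1+F_2$. Let $X=(X_j)_{j\ge1}$ and $Y=(Y_k)_{k\ge1}$ be two sequences of random variables. Under each hypothesis all these variables are independent, with the distributions shown in \eqref{bandit}. We write $E_1$ and $E_2$ for expectation under $H_1$ and $H_2$. \emph{The $j$th play of the $X$-arm pays $X_j$, and the $k$th play of the $Y$-arm pays $Y_k$.} The information obtained from $j$ plays of the first arm and $k$ of the second is
\[
\mathcal F_{j,k}=\sigma(X_1,\dots,X_j,Y_1,\dots,Y_k).
\]

A \emph{strategy} for $n$ trials is a sequence $\theta=(\theta_1,\dots,\theta_n)$ of Borel functions $\theta_i:\mathbb R^{i-1}\to\{0,1\}$. Having received the payoffs $Z_1^\theta,\dots,Z_{i-1}^\theta$, it plays the $X$-arm in trial $i$ if $\theta_i(Z_1^\theta,\dots,Z_{i-1}^\theta)=1$, and the $Y$-arm otherwise. The set of these strategies is $\Theta_n$.

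\begin{rem}
In \cite{Chen2022} the variables $X_i,Y_i$ are numbered by trials instead of by plays of the arm. This does not affect the law of $(Z_1^\theta,\dots,Z_n^\theta)$: in both conventions, given the hypothesis and the past payoffs, the next payoff is a fresh draw from the chosen arm. As in \cite{Feldman1962}, and as the posterior formulas of \cite{Chen2022} require, the agent observes only the arm played.
\end{rem}

The model with prior $\xi_0$, $n$ trials and initial fund $x$ is called the \emph{$(\xi_0,n,x)$-bandit}. For a Borel function $\varphi:\mathbb R\to\mathbb R$, the \emph{expected utility} of $\theta$ is
\begin{equation}\label{eq:W}
W(\xi_0,n,x,\theta)=\xi_0E_1\biggl[\varphi\biggl(x+\sum_{i=1}^nZ_i^\theta\biggr)\biggr]
+(1-\xi_0)E_2\biggl[\varphi\biggl(x+\sum_{i=1}^nZ_i^\theta\biggr)\biggr].
\end{equation}
For $n=0$ this is $\varphi(x)$. Our only standing assumption, implicit also in \cite{Chen2022}, is that the expectations in \eqref{eq:W} always exist and are finite. A strategy is \emph{optimal} if it maximizes \eqref{eq:W} over $\Theta_n$.

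We shall need the usual conditioning on the first trial. Put $(p,q)=(f_1,f_2)$ if $\theta_1=1$, and $(p,q)=(f_2,f_1)$ if $\theta_1=0$. The density of the first payoff, and the posterior probability of $H_1$ when that payoff is $z$, are
\[
m(z)=\xi_0p(z)+(1-\xi_0)q(z),\qquad \xi_1(z)=\frac{\xi_0p(z)}{m(z)},
\]
with $\xi_1(z)=\xi_0$ if $m(z)=0$. Let $\theta[z]\in\Theta_{n-1}$ be obtained by setting the first argument of $\theta_2,\dots,\theta_n$ equal to $z$. Under each hypothesis the unused payoffs are independent of the first one and have the same law as $(X,Y)$. So Fubini's theorem, applied to both terms of \eqref{eq:W}, gives
\begin{equation}\label{eq:first}
W(\xi_0,n,x,\theta)=\int_{\mathbb R}W\bigl(\xi_1(z),n-1,x+z,\theta[z]\bigr)\,m(z)\,\mu(\ud z).
\end{equation}
Here $m$ and $\xi_1$ depend on $\theta$ only through its first move. In this notation, $\mathsf M^n$ starts with $X$ if and only if $\xi_0\ge\frac12$, and $\mathsf M^n[z]$ is the myopic strategy $\mathsf M^{n-1}$ for the prior $\xi_1(z)$.

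\section{Main results}
\label{sec:main}

The following is the main theorem of \cite{Chen2022}, numbered Theorem 3.2 there.

\begin{thm}\label{thm:main}
The myopic strategy $\mathsf M^n$ is optimal for the $(\xi_0,n,x)$-bandit for all $n\ge1$, $\xi_0\in[0,1]$ and $x\in\mathbb R$ if and only if
\begin{equation}\label{conditionI}
\delta(u):=E_1[\varphi(u+X_1)]-E_1[\varphi(u+Y_1)]\ge0\quad\text{for all }u\in\mathbb R.\tag{I}
\end{equation}
\end{thm}

Fix $n$ and $x$. The \emph{path} of $\theta\in\Theta_n$ is $N=(N_t)_{0\le t\le n}$, where $N_t=N_t(X,Y)$ counts the plays of the $X$-arm in the first $t$ trials. The utility obtained by $\theta$ is $\Phi(N_n)$, where
\[
\Phi(j)=\varphi(x+X_1+\dots+X_j+Y_1+\dots+Y_{n-j}),\qquad 0\le j\le n.
\]
Each $\Phi(j)$ is integrable, being the utility obtained by a fixed sequence of plays.

The \emph{mirror image} of $\theta$ is $\theta^*=(1-\theta_1,\dots,1-\theta_n)$. Run on $(X,Y)$, it receives the same payoffs as $\theta$ run on $(Y,X)$, always from the opposite arm. Its path is therefore
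\begin{equation}\label{eq:mirror}
N_t^*(X,Y)=t-N_t(Y,X).
\end{equation}
Since exchanging $X$ and $Y$ turns $H_2$ into $H_1$, we also have
\begin{equation}\label{eq:twopaths}
W(\xi_0,n,x,\theta)=\xi_0E_1[\Phi(N_n)]+(1-\xi_0)E_1[\Phi(N_n^*)].
\end{equation}

The first lemma shows that an agent can follow the envelopes of $N$ and $N^*$. We write $\vee$ and $\wedge$ for the pointwise maximum and minimum.

\begin{lem}\label{lem:envelope}
Let $\theta\in\Theta_n$ have path $N$.

1) If $j,k\ge0$ and $j+k<n$, then $\{N_{j+k+1}>j\}\in\mathcal F_{j,k}$.

2) There is a strategy $\theta^+\in\Theta_n$ with path $N\vee N^*$. Its mirror image $\theta^-$ has path $N\wedge N^*$.
\end{lem}

\begin{proof}
1) In its first $j+k+1$ trials, $\theta$ asks for exactly one of $X_{j+1}$ and $Y_{k+1}$, and $N_{j+k+1}>j$ means that it asks for $X_{j+1}$. Before that request it sees only payoffs among $X_1,\dots,X_j,Y_1,\dots,Y_k$, so these determine which request is made.

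2) After $j$ plays of $X$ and $k$ plays of $Y$, let $\theta^+$ play $X$ if and only if
\[
N_{j+k+1}\vee N^*_{j+k+1}>j.
\]
By 1), applied to $\theta$ and $\theta^*$, this is a Borel condition on the payoffs that $\theta^+$ has already received. Hence $\theta^+$ is a strategy. The sequence $N\vee N^*$ starts at $0$ and has increments $0$ or $1$. If it agrees with the path of $\theta^+$ at time $j+k$, the rule makes them agree at time $j+k+1$. So they agree throughout. By \eqref{eq:mirror}, applied to $\theta^+$, $\theta$ and $\theta^*$, the path of $\theta^-$ is
\[
t-\bigl(N_t(Y,X)\vee N_t^*(Y,X)\bigr)=N_t^*(X,Y)\wedge N_t(X,Y).\qedhere
\]
\end{proof}

The second lemma says that playing the better arm more often cannot hurt.

\begin{lem}\label{lem:monotone}
Assume \eqref{conditionI}. If two strategies in $\Theta_n$ have paths $N$ and $N'$ with $N_n\le N_n'$ everywhere, then $E_1[\Phi(N_n)]\le E_1[\Phi(N_n')]$.
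\end{lem}

\begin{proof}
Put $T_{j,k}=x+X_1+\dots+X_j+Y_1+\dots+Y_k$. Adding the increments $\Phi(j+1)-\Phi(j)$ gives
\[
\Phi(N_n')-\Phi(N_n)=\sum_{j+k=n-1}I_{\{N_n\le j<N_n'\}}
\bigl[\varphi(T_{j,k}+X_{j+1})-\varphi(T_{j,k}+Y_{k+1})\bigr].
\]
The indicator is $\mathcal F_{j,k}$-measurable by part 1) of Lemma \ref{lem:envelope}. Under $H_1$, the variables $X_{j+1}$ and $Y_{k+1}$ are independent of $\mathcal F_{j,k}$, so the bracket has conditional expectation $\delta(T_{j,k})\ge0$ given $\mathcal F_{j,k}$. Every term thus has nonnegative expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition \eqref{conditionI} is necessary, because $\delta(u)\ge0$ says precisely that $\mathsf M^1$ is optimal for the $(1,1,u)$-bandit.

Now assume \eqref{conditionI}. Let $n\ge1$ and $\theta\in\Theta_n$, and abbreviate $W(\xi_0,n,x,\cdot)$ to $W(\cdot)$. From \eqref{eq:twopaths}, Lemma \ref{lem:envelope} and the identity
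\[
\Phi(N_n\vee N_n^*)+\Phi(N_n\wedge N_n^*)=\Phi(N_n)+\Phi(N_n^*),
\]
we obtain
\begin{equation}\label{eq:gain}
\begin{aligned}
W(\theta^+)-W(\theta)&=(2\xi_0-1)\,E_1\bigl[\Phi(N_n\vee N_n^*)-\Phi(N_n)\bigr],\\
W(\theta^-)-W(\theta)&=(1-2\xi_0)\,E_1\bigl[\Phi(N_n)-\Phi(N_n\wedge N_n^*)\bigr].
\end{aligned}
\end{equation}
Both expectations are nonnegative by Lemma \ref{lem:monotone}. Since $N_1+N_1^*=1$, the strategy $\theta^+$ starts with $X$ and $\theta^-$ starts with $Y$. Put $\rho=\theta^+$ if $\xi_0\ge\frac12$, and $\rho=\theta^-$ otherwise. Then $W(\theta)\le W(\rho)$, and $\rho$ has the same first move as $\mathsf M^n$.

We finish by induction on $n$, the case $n=0$ being trivial. Apply \eqref{eq:first} to $\rho$ and to $\mathsf M^n$, for which $m$ and $\xi_1$ are the same. By the induction hypothesis, $\mathsf M^n[z]$ is at least as good as $\rho[z]$ in the $(\xi_1(z),n-1,x+z)$-bandit, for every $z$. Hence $W(\theta)\le W(\rho)\le W(\mathsf M^n)$.
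\end{proof}

\begin{rem}
As in \cite{Chen2022}, necessity was obtained from $n=1$. Any other single horizon $n$ also suffices if $F_1$ has an atom or $\delta$ is continuous. Indeed, for $\xi_0=1$ the strategy $\mathsf M^n$ always plays $X$. Changing its last move to $Y$ whenever $\delta(x+X_1+\dots+X_{n-1})<0$ is a strict improvement unless this event is null under $H_1$. If $\delta(u)<0$, the event is not null once $u-x$ is chosen to be an atom, respectively a point of the support, of the law of $X_1+\dots+X_{n-1}$.
\end{rem}

We close with the two applications given in \cite{Chen2022}.

\begin{cor}[Feldman's theorem]
Let $F_1$ and $F_2$ have finite means. Then $\mathsf M^n$ maximizes the expected total payoff for all $n$ and $\xi_0$ if and only if $E_1[X_1]\ge E_1[Y_1]$.
\end{cor}

\begin{proof}
For $\varphi(x)=x$, the function $\delta$ is the constant $E_1[X_1]-E_1[Y_1]$.
\end{proof}

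\begin{cor}[Nouiehed and Ross's conjecture for two arms]
Let $F_1$ and $F_2$ be Bernoulli distributions with means $\alpha>\beta$. For all $n$, $k$ and $\xi_0$, the strategy $\mathsf M^n$ maximizes the probability of at least $k$ wins in $n$ trials.
\end{cor}

\begin{proof}
For $\varphi=I_{[k,+\infty)}$ we have $\delta(u)=(\alpha-\beta)\bigl(\varphi(u+1)-\varphi(u)\bigr)\ge0$. Apply Theorem \ref{thm:main} with $x=0$.
\end{proof}

\end{document}
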